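# Online Survivable Network Design with Edge Costs and Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *degree-bounded survivable network design problem*, the input is a graph with n vertices and m edges, a cost for every edge, and a degree bound for every vertex. We look for a cheap subgraph that obeys the degree bounds and meets given edge-connectivity demands. Offline, both cost and degrees can be approximated within constant factors. Online, guarantees on both were known only for connectivity one.

We give a randomized online algorithm for arbitrary requirements, and more generally for arbitrary proper cut functions. It assumes an oblivious demand sequence and a known budget W within which some subgraph meets all demands and degree bounds. For any ε ∈ (0,1), it provides a 1−ε fraction of every requirement. Its expected cost is O(ε⁻¹ log⁶(n+m))·W, and with high probability it exceeds the degree bounds by a factor of O(ε⁻¹ log⁸(n+m)). Neither bound depends on the largest requirement k.

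The requirements can be met in full if ε⁻¹ is replaced by k. The budget need not be known if the degree violation, now measured in expectation, may grow by a factor logarithmic in m and in the ratio of the edge costs.

**Keywords and phrases** survivable network design, online algorithms, degree bounds, online rounding

## 1 Introduction

An instance of the *survivable network design problem* (SNDP) consists of a loopless multigraph G = (V,E), costs c : E → ℝ≥0, and demands (s,t,r). A subgraph H serves such a demand if it contains r edge-disjoint s–t paths. Each edge can be bought once. In the *degree-bounded* problem every vertex v also has an integer bound b_v ≥ 1, and we want deg_H(v) ≤ b_v. The bounds model a limit such as the number of ports on a switch.

Let δ(S) be the set of edges leaving S ⊆ V, and let δ_H(S) be those that belong to H. A function f : 2^V → ℤ≥0 is *proper* if f(V) = 0, f(S) = f(V∖S), and f(S∪S′) ≤ max{f(S), f(S′)} for disjoint S and S′. We say that H *satisfies* f if

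$$|\delta_H(S)|\ge f(S)\qquad\text{for all } S\subseteq V .$$

The demand (s,t,r) is the proper function that equals r on the sets separating s from t, and 0 elsewhere.

In the online problem G, c and b are known in advance. The demands are proper functions, given by value oracles, and they arrive one at a time. Each must be served on arrival by adding edges to H. We write k for the largest requirement.

Offline, the problem is well understood. Jain [19] (Combinatorica'01) gave a 2-approximation without degree bounds. Lau, Naor, Salavatipour and Singh [20] (SICOMP'09) obtained the same cost guarantee with degrees at most 2b_v+3. Online, high connectivity and degree bounds have been studied separately.

**High connectivity.** Gupta, Krishnaswamy and Ravi [15] (SICOMP'12) gave an Õ(k log³ n)-competitive algorithm. Dehghani, Ehsani, Hajiaghayi, Liaghat and Seddighin [9] (ICALP'18) proved that a scaled greedy algorithm is O(log² n log k)-competitive when connectivity may drop by a factor 2+ε, for constant ε. Hajiaghayi and Seddighin [17] recently reduced the drop to 1+ε, with ratio O(ε⁻¹ log n log² m). None of these algorithms controls degrees. Indeed, [9] names degree constraints as a setting in which methods based on tree embeddings become hard to analyze.

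**Degree bounds.** Dehghani et al. [7] (SODA'16) obtained a logarithmic degree violation for online Steiner forest without costs. They also showed that unrestricted costs rule out comparable guarantees. A later paper [8] (ICALP'16) gives polylogarithmic guarantees on both cost and degrees when the costs are polynomially bounded. These algorithms are for connectivity one.

We treat costs, degree bounds and high connectivity together. To our knowledge, no online algorithm with polylogarithmic guarantees was known for this combination, even for k = 2.

### 1.1 Our Results and Techniques

Let N = max{n+m, 100}. Demand sequences are *oblivious*, that is, fixed independently of the algorithm's random choices. Running times count oracle calls, operations on real numbers and random draws.

▶ **Theorem 1.** *Let ε ∈ (0,1) and W > 0 be given. Suppose that some subgraph of cost at most W obeys the degree bounds and satisfies all demands of an oblivious sequence. Then a randomized polynomial-time online algorithm maintains a subgraph H with the following properties.*

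1. *After a demand f is processed, |δ_H(S)| ≥ (1−ε)f(S) for every S.*
2. *E[c(H)] = O(ε⁻¹ log⁶ N)·W.*
3. *With probability at least 1−1/N, every vertex has deg_H(v) = O(ε⁻¹ log⁸ N)·b_v.*

Taking ε = 1/2 and using each bought edge twice meets all requirements with congestion 2, the relaxation studied in [9]. We can also avoid relaxing connectivity.

▶ **Corollary 2.** *Under the assumptions of Theorem 1, all demands can be satisfied in full with expected cost O(k log⁶ N)·W. With probability at least 1−1/N, the degrees are O(k log⁸ N)·b_v. The value of k need not be known.*

Next let OPT be the least cost of a subgraph that obeys the degree bounds and satisfies all demands, and assume that one exists. Let Γ be the ratio of the largest to the smallest positive edge cost, with Γ = 1 if all costs are zero.

▶ **Corollary 3.** *For oblivious sequences and with no budget given, property 1 of Theorem 1 can be achieved with E[c(H)] = O(ε⁻¹ log⁶ N)·OPT and*

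$$\mathbb E\big[\max_v \deg_H(v)/b_v\big]=O\big(\varepsilon^{-1}\log^8 N\,\log(N\Gamma)\big).$$

We do not settle whether full connectivity admits a polylogarithmic ratio for every k. Corollary 2 is linear in k, as is [15]. For pair demands without degree bounds, [17] has smaller logarithmic factors than Theorem 1.

#### 1.1.1 Online Rounding

A fractional solution with small cost and degrees can be maintained by standard methods. Our main contribution is to round it. For x ∈ [0,1]^E, let c(x) = Σ c_e x_e, and let λ_x(s,t) be the minimum capacity of an s–t cut under x. Define λ_H(s,t) in the same way with unit capacities on H.

▶ **Theorem 4.** *Let ε ∈ (0,1), B > 0 and d_v ∈ [1,m] be given, with c_e ≤ B for all e. An oblivious, coordinatewise nondecreasing sequence of at most N⁴ vectors x ∈ [1/m,1]^E arrives online. Each vector has c(x) ≤ B and x(δ(v)) ≤ d_v for all v.*

*Then a randomized polynomial-time algorithm maintains a growing subgraph H of expected cost O(ε⁻¹ log⁵ N)·B. With probability at least 1−N⁻², after every arrival,*

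$$\lambda_H(s,t)\ge(1-\varepsilon)\lfloor\lambda_x(s,t)\rfloor\ \ \text{for all } s\ne t,\qquad \deg_H(v)=O(\varepsilon^{-1}\log^6N)\,d_v\ \ \text{for all } v .$$

#### 1.1.2 A Backbone That Changes

The algorithms of [15] and [17] fix a low-stretch spanning tree and buy sampled edges together with their fundamental cycles. The parity argument of [17] then certifies connectivity. Such a tree can ruin the degrees. In a unit-cost clique, a star has stretch two, but every fundamental cycle passes through its center.

We replace the tree by a hierarchy of clusters joined by paths, and let the edges at a loaded vertex become exponentially longer. The clusters and paths must then change over time. Every change adds load, which causes further changes. Three ideas bound this feedback.

- Clusters are split with fresh random radii. The probability that an edge is ever cut is then bounded in terms of its expected final length, although the lengths depend on earlier radii.
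- A path between clusters is replaced only when the fractional weight relying on it has doubled. The parity argument tolerates paths that have meanwhile become long.
- When the center of a cluster moves, the old paths are kept and one new path joins the old center to the new one. The growth of the lengths inside the cluster pays for it.

### 1.2 Further Related Work

Online Steiner tree and Steiner forest have competitive ratio Θ(log n) [18, 5]. Qian, Umboh and Williamson [21] extend the upper bound to proper functions with values in {0,1}. Online augmentation of a k-edge-connected graph by one unit is studied in [13, 12].

We use several known tools. Section 2 combines online covering [1, 16] with exponential load potentials [2], in the spirit of online mixed packing and covering [3]. Exponential radii go back to Bartal [4]. Maintaining clusters by removing a small ball or moving a center follows the decremental decompositions of Chechik and Zhang [6] and of Forster, Goranci and Henzinger [10]. Lemma 11 adapts the parity argument of [17].

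## 2 The Fractional Problem

A *Gomory–Hu tree* [14] for capacities x is a tree on V with the following property. For each tree edge uv, the side S_uv obtained by deleting it is a minimum u–v cut under x. Such a tree can be computed in polynomial time. The next fact is known [11], and we include its proof.

▶ **Lemma 5.** *Let f be proper and ∅ ≠ S ⊊ V. Some tree edge uv has exactly one end in S and satisfies f(S_uv) ≥ f(S).*

**Proof.** Delete the tree edges with exactly one end in S, and let q be the largest f(S_uv) among them. The complement of each remaining piece is a disjoint union of sides of deleted edges. Hence each piece has f-value at most q. Since S is a disjoint union of pieces, f(S) ≤ q. ◀

For this tree edge, x(δ(S)) ≥ λ_x(u,v) = x(δ(S_uv)). This has two consequences.

- To test whether x satisfies f, or (1−ε)f, it suffices to test the n−1 tree cuts.
- If x satisfies f, then every such S separates a pair u,v with λ_x(u,v) ≥ f(S).

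Delete all edges of cost greater than W. We let m denote the number of remaining edges and assume m ≥ 1. Set a = 8 log₂(2m). We maintain y ∈ ℝ^E and define

$$x_e=\min\{1,y_e\},\qquad \chi_v=\exp\!\Big(\frac{y(\delta(v))}{a\,b_v}\Big),\qquad p_e=\frac{n\,c_e}{W}+\sum_{v\in e}\frac{\chi_v}{b_v}.$$

> **Algorithm 1: Fractional solution**
>
> **Initially:** y_e = 1/m for every e.
>
> **When a demand f arrives,** repeat while some S has x(δ(S)) < f(S):
>
> 1. Let D = {e ∈ δ(S) : y_e < 1} and η = min_{e∈D} p_e/(2m).
> 2. Multiply y_e by 1+η/p_e for all e ∈ D simultaneously.

▶ **Lemma 6.** *Algorithm 1 makes at most 2m³ updates. Under the assumptions of Theorem 1, the set D is never empty, and at all times*

$$c(x)\le(1+a)W,\qquad x(\delta(v))\le a\ln(4n)\,b_v\quad\text{for all }v. \tag{1}$$

**Proof.** Every y_e stays in [1/m,2], and each update multiplies some y_e by 1+1/(2m). So there are at most 2m² log₂(2m) ≤ 2m³ updates.

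Let F be the promised subgraph. In every update,

$$y(D)<f(S)-|\delta(S)\setminus D|\le|F\cap D| .$$

In particular D is nonempty. Since z ≤ log₂(1+z) on [0,1],

$$\sum_e p_e\,\Delta y_e=\eta\,y(D)\le\sum_{e\in F\cap D}p_e\log_2(1+\eta/p_e).$$

Let P be the sum of the left side over all updates so far, and let X = Σχ_v ≥ n. The values p_e only increase. Using their current values,

$$P\le\log_2(2m)\sum_{e\in F}p_e\le\log_2(2m)\,(n+X)\le aX/4 .$$

An update raises each exponent by less than 1, and e^z−1 ≤ 2z on [0,1]. Initially X ≤ 2n, so X ≤ 2n+2P/a ≤ 2n+X/2. Thus X ≤ 4n, which gives the degree bound.

It also gives P ≤ an. The initial cost is at most W, and the updates add at most (W/n)P ≤ aW. ◀

## 3 Clusters under Growing Lengths

This section and the next prove Theorem 4. Set

$$J=\lceil\log_2n\rceil+1,\quad L=\lceil\log_2(3N^6)\rceil,\quad K=6000(J+1)^2L\ln N,\quad \alpha=4K .$$

Then K and α are O(log⁴ N).

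Every vertex has a *load* μ_v, initially zero. The loads determine a potential Φ and edge *lengths* ℓ:

$$\psi_v=\exp\!\Big(\frac{\mu_v}{\alpha d_v}\Big),\qquad\Phi=\sum_v\psi_v,\qquad\ell(e)=\frac{n\,c_e}{B}+\sum_{v\in e}\frac{\psi_v}{d_v}.$$

To *reserve* a simple path P with *amount* a_P ∈ (0,1] is to add a_P·deg_P(v) to each μ_v. Reserving a path does not buy it.

Reservations are made in *rounds*, and each vertex lies on at most L paths of a round. The *price* of a reservation is a_P·ℓ(P), measured just before its round. Let Π be the total price so far.

If Φ > N⁴ after a round, the algorithm *aborts* and does nothing further. Until then all lengths lie in [2/N, 3N⁴].

▶ **Lemma 7.** *A round at most doubles each ψ_v and each length. At all times Φ ≤ n+2Π/α.*

**Proof.** A round raises each exponent by at most 2L/α ≤ 1/2. This gives the first claim. It also gives

$$\Delta\Phi\le\frac2\alpha\sum_P a_P\sum_v\deg_P(v)\frac{\psi_v}{d_v}\le\frac2\alpha\sum_Pa_P\,\ell(P).$$

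Summing over the rounds proves the second claim. ◀

For i = 0,…,L let Δ_i = 2^i/N. At each level i we keep a partition of V into *clusters*, each with a *center*. The partitions at different levels need not be nested. A cluster keeps its identity when it loses vertices or changes its center.

Write dist_C for the ℓ-distance in G[C], and Ball_C(v,ρ) for the set of vertices of C within distance ρ of v in G[C]. We maintain the following property.

**Invariant.** Before each round, every level-i cluster C with center z has dist_C(z,v) ≤ Δ_i for all v ∈ C.

Level 0 consists of singletons. Level L consists of the connected components of G, with arbitrary centers. These two levels never change, and they satisfy the invariant because Δ_L ≥ 3N⁵.

At a level 0 < i < L, to *carve* a set C at a vertex v, we draw a fresh exponential random variable ρ of rate 24 ln N/Δ_i. If ρ > Δ_i/4, the algorithm aborts. Otherwise Ball_C(v,ρ) is removed from C and becomes a new cluster with center v.

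Each cluster at these levels has a *rank* j and at most 2^j vertices. The initial partition is obtained by repeatedly carving the set of unassigned vertices. All initial clusters get rank J−1. After every round we restore the invariant as follows.

> **Algorithm 2: Repair**
>
> For each level 0 < i < L, repeat while some cluster C, with center z and rank j, contains a vertex v with dist_C(z,v) > Δ_i:
>
> 1. If |Ball_C(v,Δ_i/4)| ≤ 2^{j−1}, carve C at v and give the new cluster rank j−1.
> 2. Otherwise *move* the center of C to v. Record as a *bridge* a shortest z–v path within the vertex set that C had when this repair began.

Lengths do not change during a repair. Carving never removes the current center, and a cluster of rank 0 is a singleton. Each vertex therefore belongs to at most J clusters of a given level during the whole run.

It follows that there are at most nJL ≤ N³ draws. Each causes an abort with probability N⁻⁶, so

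$$\Pr[\text{a radius causes an abort}]\le N^{-3}.\tag{2}$$

The first lemma about repairs shows that moving centers is cheap.

▶ **Lemma 8.** *At any time, the number of moves made at level i is at most 4Φ/Δ_i. Every repair terminates. The level-i bridges of one repair are vertex-disjoint, and each has length at most 2Δ_i.*

**Proof.** Call the period during which a cluster C keeps a center z a *term*. Let j be the rank of C, and let C₀ be its vertex set at the start of the term. Let A = Ball_{C₀}(z,Δ_i/4), measured at that time. If the term began with the creation of C, then A = C₀. Otherwise it began with a move, and |A| > 2^{j−1}.

Suppose that the term ends with a move to v. The ball around v then contains more than 2^{j−1} vertices of C₀. Since |C₀| ≤ 2^j, it contains some w ∈ A. At this moment dist_C(z,w) > 3Δ_i/4.

Let P be a z–w path in G[C₀] that had length at most Δ_i/4 at the start of the term. We claim that at some moment of the term, P still lies in C and has length greater than 3Δ_i/4. If P lies in C at the end of the term, this is immediate. Otherwise consider the first carving that removes a vertex of P. Just before it, that vertex is at distance greater than 3Δ_i/4 from z in G[C], which proves the claim.

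The increase of ℓ(P) is at most twice the total increase of ψ on the vertices of P. So during the term, ψ increased by more than Δ_i/4 in total, on vertices that were in C at the time. At level i, each increase of a ψ_v is counted for only one term. This proves the bound on the number of moves.

In particular, a term cannot begin and end within one repair. Only the clusters present at the start of a repair can move during it, and each moves at most once. As the number of carvings is bounded, the repair terminates. Its level-i bridges lie in distinct clusters of the old partition, so they are disjoint. Their length bound follows from the invariant before the preceding round and Lemma 7. ◀

Let I_i(e) be 1 if the ends of e ever lie in different level-i clusters, and 0 otherwise. Let ℓ*(e), Φ* and Π* denote the values at the end of the run, whether or not it aborts.

▶ **Lemma 9.** *Even if the reservations depend on earlier radii, every edge e and level i satisfy*

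$$\Delta_i\,\mathbb E[I_i(e)]\le24(J+1)\ln N\cdot\mathbb E[\ell^*(e)].$$

**Proof.** For i = 0 we have Δ₀ ≤ ℓ*(e), and for i = L we have I_L(e) = 0. Let 0 < i < L and κ = 24 ln N/Δ_i.

Consider a draw for a set that contains both ends of e, and condition on the past. Let q ≤ q′ be the distances of the two ends from the carving vertex within this set. Then q′ ≤ q+ℓ(e). Say that the draw *touches* e if ρ ≥ q, and *cuts* e if q ≤ ρ < q′. By memorylessness,

$$\Pr[\text{cut}\mid\text{past}]\le\kappa\,\ell(e)\Pr[\text{touch}\mid\text{past}].$$

Summing over the boundedly many draws gives

$$\mathbb E[I_i(e)]\le\kappa\,\mathbb E\Big[\sum_{\text{draws touching }e}\ell(e)\Big],$$

where each length is taken at the time of its draw.

At most J touching draws put both ends into a new cluster. Any other touching draw separates the ends or causes an abort, and so is the last one. Since lengths only grow, the sum is at most (J+1)ℓ*(e). ◀

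## 4 Online Rounding

A *link* of level i < L is a pair g = (C,C′), where C is a cluster of level i and C′ is a cluster of level i+1. Its *support* is the current set C∩C′. At any time, a vertex lies in the support of exactly one link per level. Over the whole run it lies in at most 2J supports per level.

An edge *uses* g if exactly one of its ends is in the support of g. The link is *in use* if some edge uses it. An edge e uses at most 4J links of level i during the run, and it uses none unless I_i(e)+I_{i+1}(e) ≥ 1.

For every link we keep numbers ω(g,e), initially zero, and write ω(g) = Σ_e ω(g,e). We also keep a path P_g, initially undefined, and an amount a_g, initially zero. A link is *stale* if it is in use and a_g < min{1, ω(g)}.

Let β = 9 ln N/ε.

> **Algorithm 3: Rounding**
>
> **Initially:** Build the partitions and set H = ∅. Draw independent uniform thresholds θ_e ∈ (0,1].
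>
> **When a vector x arrives:**
>
> 1. If there are bridges not yet reserved, reserve them all with amount 1 in one round. Run Repair and return to step 1.
> 2. Set ω(g,e) = x_e whenever e uses g.
> 3. If some link g is stale, *refresh* it. Set a_g = min{1, 2ω(g)}, and let P_g be a shortest path in G between the current centers of its two clusters. Reserve P_g with amount a_g in one round. Run Repair and return to step 1.
> 4. Call an edge e *active* if θ_e ≤ βx_e. Buy all bridges and all active edges. Buy P_g for every link g in use that has a_g = 1 or is used by an active edge.

We call an execution of step 4 a *stable moment*. Only step 4 looks at the thresholds, so the clusters, reservations and aborts are independent of them. By Lemma 8, the rounds of step 1 put each vertex on at most L paths, as required.

The first amount of a link is at least min{1, 2/m}. Each later refresh more than doubles the amount or makes it 1. Hence a link receives at most log₂ m paths of amount less than 1, and at most one path of amount 1. The sum of its amounts is at most three times the last amount, and thus at most 6ω(g).

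Together with Lemma 8, this bounds the number of rounds by a polynomial in N. We next bound the total price in terms of Φ. This closes the loop with Lemma 7, which bounds Φ in terms of the price.

▶ **Lemma 10.** *E[Φ\*] ≤ 2n and E[Π\*] ≤ 2Kn. The algorithm aborts with probability at most 3N⁻³.*

**Proof.** By Lemma 8, the bridges have total price at most 8LΦ*.

When a level-i link is refreshed, its support contains a vertex. By the invariant, the two centers are within distance Δ_i+Δ_{i+1} = 3Δ_i. All refreshes of the link therefore have total price at most 18Δ_i ω(g).

Let x be the last vector of the input sequence, which is not random. The total price of all refreshes is at most

$$72J\sum_ex_e\sum_{i<L}\Delta_i\big(I_i(e)+I_{i+1}(e)\big)\le108J\sum_ex_e\sum_{i<L}\Delta_iI_i(e).$$

The assumed bounds on x give Σ_e x_e ℓ*(e) ≤ n+Φ* ≤ 2Φ*. By Lemma 9,

$$\mathbb E[\Pi^*]\le\big(8L+5184\,J(J+1)L\ln N\big)\,\mathbb E[\Phi^*]\le K\,\mathbb E[\Phi^*].$$

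Lemma 7 and α = 4K now give E[Φ*] ≤ n+E[Φ*]/2. This expectation is finite because Φ* ≤ 2N⁴, so the first two claims follow.

By Markov's inequality, Φ* > N⁴ with probability at most 2N⁻³. Adding (2) gives the last claim. ◀

We turn to connectivity.

▶ **Lemma 11.** *Fix all radii and a stable moment. With probability at least 1−2N⁻⁹ over the thresholds, the subgraph after this moment has λ_H(s,t) ≥ (1−ε)⌊λ_x(s,t)⌋ for all s ≠ t.*

**Proof.** We add edge sets modulo 2. The *boundary* of an edge set is the set of its odd-degree vertices. An edge set crosses δ(S) an odd number of times exactly when S contains an odd number of its boundary vertices.

Call the first center of a cluster its *root*. The bridges of a cluster connect all its past and present centers to its root.

For a link g in use, extend P_g along bridges to a walk between the roots of its two clusters. Let R_g be the sum of the edges of this walk. If P_g is bought, then R_g ⊆ H. For a link with nonempty support that is not in use, let R_g be any path of G between the two roots.

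For a vertex v, let R_v be the sum of R_g over the L links whose supports contain v. The boundaries telescope, so R_v has the same boundary as a path from v to the root of its level-L cluster. Moreover, R_u+R_v is the sum of R_g over the links whose supports separate u from v. We obtain two facts.

(a) For an edge e = uv, the set Z_e = {e}+R_u+R_v has empty boundary. If e is active, then Z_e ⊆ H.

(b) If λ_x(s,t) ≥ 1, then R_s+R_t has boundary {s,t} and lies in H. Indeed, suppose that the support U of a link g separates s from t. Then ω(g) ≥ x(δ(U)) ≥ 1. As g is in use and not stale, a_g = 1, so P_g is bought.

For Q ⊆ E define

$$\mathrm{Odd}(Q)=\{e:|Z_e\cap Q|\text{ is odd}\}.$$

This set does not depend on the thresholds. Call Q *bad* if x(Odd(Q)) ≥ ε(|Q|+1) and no edge of Odd(Q) is active. A fixed Q is bad with probability at most exp(−βε(|Q|+1)) = N^{−9(|Q|+1)}. So the probability that some set is bad is at most

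$$\sum_{q\ge0}m^qN^{-9(q+1)}\le2N^{-9}.$$

Now suppose that the conclusion fails for s and t, and let r = ⌊λ_x(s,t)⌋. Then r ≥ 1, and some set S separating s from t has a cut Q = δ_H(S) with |Q| < (1−ε)r. We show that Q is bad.

If e is active, then by (a) the set Z_e lies in H and crosses δ(S) an even number of times. Thus Odd(Q) contains no active edge.

Let S′ = {v : |R_v∩Q| is odd}. By (b), the set R_s+R_t meets Q an odd number of times, so S′ separates s from t. Every edge of δ(S′)∖Q lies in Odd(Q). Since x_e ≤ 1 and |Q| ≤ r−1,

$$x(\mathrm{Odd}(Q))\ge x(\delta(S'))-|Q|\ge r-|Q|>\varepsilon r\ge\varepsilon(|Q|+1).$$

Hence Q is bad. ◀

It remains to compare what is bought with what is reserved.

**Proof of Theorem 4.** Fix all radii, and let x be the last input vector. Paths reserved on different occasions are treated as distinct.

Consider a path P with amount a_P < 1, and let g be its link. Let ξ(P,e) be the largest value of the e-th input coordinate at a stable moment when P = P_g and e uses g. Set ξ(P,e) = 0 if there is no such moment. We claim that

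$$\sum_e\xi(P,e)\le a_P.\tag{3}$$

If the sum is positive, take the last stable moment at which P = P_g and g is in use. At that moment ω(g,e) ≥ ξ(P,e) for all e. The link is not stale and a_P < 1, so ω(g) ≤ a_P. This proves (3).

The path P is bought only if θ_e ≤ βξ(P,e) for some e. By (3), this has probability at most βa_P. The same bound holds trivially for paths of amount 1.

Every path has c(P) ≤ (B/n)ℓ(P). The expected cost over the thresholds is therefore at most

$$\beta c(x)+\beta\sum_Pa_P\,c(P)\le\beta B\,(1+\Pi^*/n).$$

By Lemma 10, E[c(H)] ≤ βB(1+2K) = O(ε⁻¹ log⁵ N)·B.

For the degrees, suppose that the radii lead to no abort. Then ψ_v ≤ N⁴, so μ_v ≤ 4αd_v ln N. Paths of amount 1 contribute at most μ_v to deg_H(v). All other purchases contribute at most Σ_e Y_e, where

$$Y_e=\mathbf 1[v\in e,\ \theta_e\le\beta x_e]+\sum_{P:\,a_P<1}\deg_P(v)\,\mathbf 1[\theta_e\le\beta\xi(P,e)].$$

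The variables Y_e are independent. By (3), their expectations sum to at most β(d_v+μ_v). An edge uses at most 4JL links, so

$$Y_e\le M:=1+8JL\log_2m=O(\log^3N).$$

Since e^z ≤ 1+2z on [0,1], we have E[exp(Y_e/M)] ≤ exp(2E[Y_e]/M). By Markov's inequality, with probability at least 1−N⁻⁴,

$$\deg_H(v)\le\mu_v+2\beta(d_v+\mu_v)+4M\ln N=O(\varepsilon^{-1}\log^6N)\,d_v.$$

Finally, take a union bound over an abort, the n vertices, and the at most N⁴ stable moments. By Lemmas 10 and 11, the failure probability is at most 3N⁻³+N⁻³+2N⁻⁵ ≤ N⁻². ◀

## 5 Degree-Bounded SNDP

**Proof of Theorem 1.** Run Algorithm 1. Pass its initial vector and the result of each update to Algorithm 3, with

$$B=(1+a)W,\qquad d_v=\min\{m,\ a\ln(4n)\,b_v\}.$$

Algorithm 1 is deterministic, so this sequence is oblivious. By Lemma 6 it meets the conditions of Theorem 4.

After each demand f, use Lemma 5 to test whether H satisfies (1−ε)f. If it does not, buy every edge of cost at most W. These edges satisfy f because x does and x ≤ 1. This proves property 1.

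In the good event of Theorem 4 the test never fails. Indeed, every S with f(S) > 0 separates a pair u,v with λ_x(u,v) ≥ f(S). As f(S) is an integer,

$$|\delta_H(S)|\ge\lambda_H(u,v)\ge(1-\varepsilon)f(S).$$

Buying all edges thus adds at most N⁻²·mW to the expected cost. Properties 2 and 3 follow because B = O(log N)·W and d_v = O(log² N)·b_v. ◀

**Proof of Corollary 2.** If k is known, take ε = 1/(k+1). Then (1−ε)f(S) > f(S)−1, so every requirement is met in full.

Otherwise let k′ ≥ 1 be the largest requirement seen so far. It can be computed because a proper function attains its maximum on a singleton. Use ε = 1/(k′+1), and repeat step 4 of Algorithm 3 whenever k′ increases.

Steps 1–3 do not depend on ε. With the same random choices, every purchase in step 4 is therefore also made by the run that knows k. So the cost and degree bounds carry over.

The proof of Lemma 11 uses only the latest execution of step 4. We apply it to every input vector and each of the at most m values of k′. The total failure probability is still at most 4N⁻³+2N⁻⁴ ≤ N⁻². ◀

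**Proof of Corollary 3.** Work in phases, each running the algorithm of Theorem 1 with a guess W. The first guess is half the smallest positive cost, or 1 if all costs are zero. The first phase therefore buys only edges of cost zero.

A phase ends if Algorithm 1 finds D = ∅ or if its next update would violate (1). We then double W, keep all bought edges, and start a new phase with the current demand. The phases are determined by the demands alone. The vectors passed to Algorithm 3 in each phase meet the conditions of Theorem 4.

By Lemma 6, a phase can end only if W < OPT. Hence there are O(log(NΓ)) phases, and the guesses after the first sum to at most 4·OPT. This gives the cost bound.

Within one phase, the largest degree violation is O(ε⁻¹ log⁸ N) with probability at least 1−1/N, and it never exceeds m. Its expectation is therefore O(ε⁻¹ log⁸ N). Summing over the phases completes the proof. ◀

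## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2006.
2. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 1997.
3. Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. Online mixed packing and covering. In *SODA*, 2013.
4. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.
5. P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *STOC*, 1997.
6. S. Chechik and T. Zhang. Dynamic low-stretch spanning trees in subpolynomial time. In *SODA*, 2020.
7. S. Dehghani et al. Online degree-bounded Steiner network design. In *SODA*, 2016. arXiv:1704.05430.
8. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, H. Räcke, and S. Seddighin. Online weighted degree-bounded Steiner networks via novel online mixed packing/covering. In *ICALP*, 2016. arXiv:1704.05811.
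9. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, and S. Seddighin. Greedy algorithms for online survivable network design. In *ICALP*, 2018.
10. S. Forster, G. Goranci, and M. Henzinger. Dynamic maintenance of low-stretch probabilistic tree embeddings with applications. In *SODA*, 2021.
11. H. N. Gabow, M. X. Goemans, and D. P. Williamson. An efficient approximation algorithm for the survivable network design problem. *Mathematical Programming*, 1998.
12. M. Garg, F. Hommelsheim, and A. Lindermayr. Optimal online weighted connectivity augmentation. arXiv:2610.42046, 2026.
13. M. Garg and A. Subramanian. Online connectivity augmentation. In *SODA*, 2026. arXiv:2606.18160.
14. R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 1961.
15. A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. *SIAM Journal on Computing*, 2012.
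16. A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 2014.
17. M. Hajiaghayi and S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521, 2026.
18. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 1991.
19. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.
20. L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. *SIAM Journal on Computing*, 2009.
21. J. Qian, S. W. Umboh, and D. P. Williamson. Online constrained forest and prize-collecting network design. *Algorithmica*, 2018.
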